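# Minmax regret 1-facility location on uncertain path networks with arbitrary uniform capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to place an evacuation facility on a path of $n$ vertices so as to minimize the maximum regret. All edges have the same integer capacity $c$, and the number of evacuees at each vertex lies in a given interval with integer endpoints. Because evacuees are indivisible, evacuation times involve rounding, and the known $O(n\log n)$ and $O(n)$ time algorithms require $c=1$.

We solve the problem for every $c$ in $O(n\cdot\min\{c,\nu\})$ time and $O(n)$ space, where $\nu\le n$ is the number of distinct fractional parts among the travel times from the first vertex. The time is thus linear for every $c$ if the travel times are integers, and for arbitrary travel times if $c$ is a constant. For arbitrary travel times and $c=\Theta(n^\xi)$, with any fixed $0<\xi\le1$, we show that a polynomial improvement on $O(nc)$ would give a truly subquadratic algorithm for $(\min,+)$-convolution.

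*Keywords:* Algorithms; Path networks; Evacuation; Facility location; Minmax regret

## 1. Introduction

A facility must often be placed before the demand it will serve is known. The minmax regret criterion compares a location, in each possible scenario, with the best location for that scenario, and asks for the location whose largest loss is smallest. Cheng et al. (2013) applied this criterion to evacuation along a path. The number of people at each vertex is known only to lie in an interval, and at most $c$ people can enter an edge per unit of time.

Cheng et al. (2013) gave an $O(n\log^2 n)$ time algorithm. Wang (2014) improved it to $O(n\log n)$ time and $O(n)$ space, and Higashikawa et al. (2015) independently reached the same time bound. Bhattacharya and Kameda (2015) then obtained $O(n)$ time.

These algorithms all assume that $W$ people need time exactly $W/c$ to enter an edge. This holds for a fluid, and for indivisible evacuees when $c=1$, but in general the time is $\lceil W/c\rceil$. It was at first claimed that the case $c=1$ implies the general case. As Wang (2014) records, the claim turned out to be wrong, and his theorem is restricted to $c=1$. Arumugam, Augustine, Golin, and Srikanthan (2014) handle the ceilings when the weights are known, but set $c=1$ for the regret problem. Golin and Sandeep (2022) allow a different capacity on every edge, but for a fluid. We know of no earlier polynomial time algorithm for indivisible evacuees and general $c$.

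This paper removes the restriction $c=1$. Our algorithm runs in linear time for every $c$ when the travel times are integers, as is usual in discrete-time flow models. It also runs in linear time for arbitrary travel times when $c$ is a constant. In general it takes $O(n\cdot\min\{c,n\})$ time, and we show that a polynomial improvement of this bound would carry over to $(\min,+)$-convolution.

### 1.1. Problem definitions

The path has vertices $v_1,\dots,v_n$, with $n\ge2$, at coordinates $x_1<\dots<x_n$. We identify it with $P=[x_1,x_n]$. Distances are measured in units of travel time. The capacity $c$ is a positive integer. Let $\nu$ be the number of distinct values among $x_1,\dots,x_n$ modulo 1, and let

$$\kappa=\min\{c,\nu\}.$$

Each vertex has integer bounds $0\le w_i^-\le w_i^+$. A *scenario* $s$ assigns a weight $w_i(s)\in[w_i^-,w_i^+]$ to each $v_i$. By Lemma 1 below, it makes no difference whether these weights are required to be integers. The scenarios $s^-$ and $s^+$ consist of all lower bounds and all upper bounds. Write

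$$W_i(s)=\sum_{j\le i}w_j(s),\qquad \overline W_i(s)=\sum_{j\ge i}w_j(s),$$

and let $W_i^\pm=W_i(s^\pm)$ and $\overline W_i^\pm=\overline W_i(s^\pm)$.

The evacuation times to $x\in P$ from the left and from the right are $T_L(x,s)=\max_{x_i<x}f_L^i(x,s)$ and $T_R(x,s)=\max_{x_i>x}f_R^i(x,s)$, where

$$f_L^i(x,s)=x-x_i+\left\lceil \frac{W_i(s)}c\right\rceil,\qquad f_R^i(x,s)=x_i-x+\left\lceil \frac{\overline W_i(s)}c\right\rceil .$$

An empty maximum is $-\infty$. These are the formulas for general $c$ in Wang (2014), which go back to Kamiyama, Katoh, and Takizawa (2006). As in Wang (2014), we omit a common additive term $-1$ and use the formulas even when a sum of weights is zero.

Let $T(x,s)=\max\{T_L(x,s),T_R(x,s)\}$ and $\mathrm{OPT}(s)=\min_{y\in P}T(y,s)$. The *regret* of $x$ in $s$ is $R(x,s)=T(x,s)-\mathrm{OPT}(s)$, and its *maximum regret* is $R_{max}(x)=\max_sR(x,s)$. We seek an *optimal location* $x^*\in P$, that is, a minimizer of $R_{max}$.

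Comparisons, arithmetic operations and the floor function take unit time. We write $z_+$ for $\max\{z,0\}$.

### 1.2. Our approach

The algorithms for $c=1$ rest on a result of Cheng et al. (2013): a worst case always occurs among $2n$ scenarios in which every weight is at one of its bounds. This fails already for $c=2$. Take vertices at $0,1,2$ with $w_1\in[1,3]$, $w_2=3$ and $w_3=1$, and let $x=2$.

| $w_1$ | $T(x,s)$ | $\mathrm{OPT}(s)$ | $R(x,s)$ |
|---|---|---|---|
| 1 | 3 | 2 | 1 |
| 2 | 4 | 2 | 2 |
| 3 | 4 | 5/2 | 3/2 |

Neither bound of $w_1$ gives the worst case. Removing a few evacuees can lower $\mathrm{OPT}(s)$ without lowering the ceiling that determines $T(x,s)$.

We show that this is the only new effect. For each of $2n$ base scenarios, there is a budget of fewer than $c$ evacuees to remove, and the worst case divides it between the two ends of the range of raised weights. This gives $2n$ one-dimensional subproblems. We estimate all their values to within 1 in linear time by ignoring the ceilings. Given the estimate, a subproblem involves only a constant number of step functions with $O(\kappa)$ steps each. A linear-size data structure produces these functions in $O(\kappa)$ time.

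Section 2 collects basic facts, and Section 3 derives the subproblems. Section 4 gives the algorithm (Theorem 1), Section 5 the reduction from convolution (Theorem 2), and Section 6 some open questions.

## 2. Preliminaries

Call a function $F$ on $P$ *rising* if $F(x_1)=-\infty$ and $F(x)=x+p_k$ on each $(x_k,x_{k+1}]$, where $p_1\le\dots\le p_{n-1}$. Call $G$ *falling* if $G(x_n)=-\infty$ and $G(x)=-x+q_k$ on each $[x_k,x_{k+1})$, where $q_1\ge\dots\ge q_{n-1}$. For every scenario, $T_L(\cdot,s)$ is rising and $T_R(\cdot,s)$ is falling.

The *crossing index* of $F$ and $G$ is the largest $k$ with $F(x_k)<G(x_k)$. It lies in $\{1,\dots,n-1\}$. The next observation is the unimodality argument of Cheng et al. (2013).

**Observation 1.** *If $F$ is rising, $G$ is falling and $k$ is their crossing index, then $\max\{F,G\}$ attains its minimum at $x_k$, at $x_{k+1}$, or at $(q_k-p_k)/2\in(x_k,x_{k+1})$.*

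**Proof.** The maximum equals the decreasing function $G$ on $[x_1,x_k]$ and the increasing function $F$ on $[x_{k+1},x_n]$. In between it equals $\max\{x+p_k,-x+q_k\}$. If this has no minimum in the open edge, its infimum there is a limit at an endpoint, which is at least the value of $\max\{F,G\}$ at that endpoint. □

Let $D_i=W_i^+-W_i^-$, with $D_0=0$, and let $D=D_n$. We picture the *optional* evacuees, those above the lower bounds, as lined up along $[0,D]$, with those of $v_j$ occupying $[D_{j-1},D_j]$. For $a,b\ge0$, let $s[a,b]$ be the scenario obtained from $s^+$ by removing the first $a$ and the last $b$ of them. That is, $w_j(s[a,b])-w_j^-$ is the length of $[D_{j-1},D_j]\cap[a,D-b]$, which is zero if $a+b\ge D$. These are the two-varying scenarios that Golin and Sandeep (2022) introduced for the fluid model. Note that

$$W_j(s[a,0])=\max\{W_j^-,W_j^+-a\},\qquad \overline W_j(s[0,b])=\max\{\overline W_j^-,\overline W_j^+-b\}.\tag{1}$$

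In place of $\mathrm{OPT}(s[a,b])$ we use a quantity in which $a$ affects only the left side and $b$ only the right side:

$$C(a,b)=\min_{y\in P}\max\{T_L(y,s[a,0]),\,T_R(y,s[0,b])\}.$$

The following properties are immediate from (1) and the fact that evacuation times are monotone in the weights.

**Observation 2.**

1. $C(a,b)\ge \mathrm{OPT}(s[a,b])\ge \mathrm{OPT}(s^-)=C(D,D)$.
2. *$C$ is nonincreasing in each argument.*
3. *Decreasing each argument by at most $c$ increases $C$ by at most 1.*

## 3. Characterizing the worst-case scenarios

We first show that nothing is lost by using $C$. The first case of the proof follows the weight-shifting idea of Golin and Sandeep (2022).

**Lemma 1.** *For every $x\in P$,*

$$R_{max}(x)=\max_{a,b\in\{0,1,\dots,D\}}\{T(x,s[a,b])-C(a,b)\}.$$

*In particular, $R_{max}(x)$ is attained by a scenario with integer weights.*

**Proof.** By Observation 2, each term on the right is at most $R(x,s[a,b])$. It remains to find, for any scenario $s$, a term that is at least $R(x,s)$.

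It suffices to find real numbers $a,b\in[0,D]$ with this property. Indeed, rounding them down does not decrease $T(x,s[a,b])$. It also leaves $C(a,b)$ unchanged, by (1) and the identity $\lceil z/c\rceil=\lceil\lceil z\rceil/c\rceil$.

By symmetry, assume that $T(x,s)=f_L^i(x,s)$ with $x_i<x$. Let $y$ minimize $T(\cdot,s)$, and let $k$ be the number of vertices strictly to the left of $y$. Put $E_j=W_j(s)-W_j^-$ and $E_0=0$. For $j\le j'$ we have $0\le E_{j'}-E_j\le D_{j'}-D_j$.

*Case 1: $i>k$.* Choose $a=D_k-E_k$ and $D-b=D_k+E_i-E_k$. The interval $[a,D-b]$ lies in $[0,D_i]$ and has length $E_i$. Hence $W_i(s[a,b])=W_i(s)$, and $T(x,s[a,b])\ge T(x,s)$.

For $j\le k$ we have $D_j-a=E_k-(D_k-D_j)\le E_j$, so $W_j(s[a,0])\le W_j(s)$. For $j>k$ we have

$$D-b-D_{j-1}=E_i-E_k-(D_{j-1}-D_k)\le E_i-E_{j-1}\le E_n-E_{j-1},$$

so $\overline W_j(s[0,b])\le\overline W_j(s)$. Therefore $C(a,b)\le T(y,s)=\mathrm{OPT}(s)$, as required.

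*Case 2: $i\le k$.* Here $0\le R(x,s)\le f_L^i(x,s)-f_L^i(y,s)=x-y$. Choose $a=0$ and $b=D-D_k$. The scenario $s'=s[a,b]$ agrees with $s^+$ on $v_1,\dots,v_k$ and with $s^-$ elsewhere. Thus $C(a,b)\le\max\{T_L(y,s'),T_R(y,s^-)\}$. Since $T_L(\cdot,s')$ is rising and $y\le x$,

$$T(x,s')-T_L(y,s')\ge x-y\ge R(x,s).$$

Since $W_i(s')\ge W_i(s)$,

$$T(x,s')-T_R(y,s^-)\ge f_L^i(x,s)-T(y,s)=R(x,s).$$

Together these give $T(x,s')-C(a,b)\ge R(x,s)$. □

From now on $a$ and $b$ are integers. Define

$$\varphi_i=\max_{a,b\in\{0,\dots,D\}}\left\{\left\lceil \frac{W_i(s[a,b])}{c}\right\rceil-C(a,b)\right\},$$

and define $\overline\varphi_i$ in the same way with $\overline W_i$ in place of $W_i$. By Lemma 1,

$$R_{max}(x)=\max\Big\{x+\max_{x_i<x}(\varphi_i-x_i),\ -x+\max_{x_i>x}(\overline\varphi_i+x_i)\Big\}.\tag{2}$$

The values $\overline\varphi_i$ are the values $\varphi_i$ of the reversed path, so we discuss only $\varphi_i$.

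Let $b_i=D-D_i$. The scenario $s[0,b_i]$ has upper bounds on $v_1,\dots,v_i$ and lower bounds elsewhere, and is one of the $2n$ scenarios of Cheng et al. (2013). Let

$$\delta_i=\min\{D_i,\ (W_i^+-1)\bmod c\}.$$

This is the largest integer $\delta\le D_i$ with $\lceil (W_i^+-\delta)/c\rceil=\lceil W_i^+/c\rceil$, and $0\le\delta_i<c$. The $i$-th *subproblem* is to compute

$$\mu_i=\min_{0\le a\le\delta_i}C(a,\ b_i+\delta_i-a).$$

**Lemma 2.** $\varphi_i=\max\{\lceil W_i^-/c\rceil-\mathrm{OPT}(s^-),\ \lceil W_i^+/c\rceil-\mu_i\}$.

**Proof.** Both quantities occur in the maximum that defines $\varphi_i$. The first occurs at $a=b=D$, and the second at a pair attaining $\mu_i$.

Conversely, consider any pair $(a,b)$. If $W_i(s[a,b])=W_i^-$, its term is at most the first quantity, by Observation 2. Otherwise, replace $b$ by $\max\{b,b_i\}$. This preserves $W_i(s[a,b])$ and does not increase $C$. Now $W_i(s[a,b])=W_i^+-e$, where $e=a+(b-b_i)<D_i$.

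While $e>\delta_i$, decrease $a$ and $b-b_i$ by a total of $\min\{c,e\}$, keeping both nonnegative. Such a step raises $\lceil (W_i^+-e)/c\rceil$ by 1. This is clear if $e\ge c$, and follows from the definition of $\delta_i$ if $e<c$. The step raises $C$ by at most 1, so the term does not decrease.

Once $e\le\delta_i$, increase $b$ until $e=\delta_i$. The ceiling remains $\lceil W_i^+/c\rceil$, and $C$ does not increase. The final term is at most $\lceil W_i^+/c\rceil-\mu_i$. □

## 4. Computing the minmax regret

By (2) and Lemma 2, it remains to compute $\mu_1,\dots,\mu_n$.

### 4.1. Estimating the values $\mu_i$

Let $\tilde T_L$ and $\tilde T_R$ be defined like $T_L$ and $T_R$ but without the ceilings. Put

$$t_i=\min_{y\in P}\max\{\tilde T_L(y,s^+),\ \tilde T_R(y,s[0,b_i])\}.$$

We compute these values by following the optimum as the scenario changes, in the spirit of Wang (2014) and Bhattacharya and Kameda (2015).

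**Lemma 3.** *We have $|\mu_i-t_i|\le1$ for all $i$. The sequence $t_i$ is nondecreasing, and the sequence $t_i+b_i/c$ is nonincreasing. All $t_i$ can be computed in $O(n)$ time.*

**Proof.** A ceiling adds at most 1, so $t_i\le C(0,b_i)\le t_i+1$. Since $\delta_i<c$, Observation 2 gives $C(0,b_i)-1\le\mu_i\le C(0,b_i)$. This proves the first claim.

By (1),

$$t_i=\min_{y\in P}\max\{\tilde T_L(y,s^+),\ \tilde T_R(y,s^-),\ \tilde T_R(y,s^+)-b_i/c\}.$$

As $b_i$ is nonincreasing, $t_i$ is nondecreasing. Adding $b_i/c$ to the three terms shows that $t_i+b_i/c$ is nonincreasing.

We tabulate $\tilde T_L(\cdot,s^+)$, $\tilde T_R(\cdot,s^-)$ and $\tilde T_R(\cdot,s^+)$ at the vertices in $O(n)$ time, using prefix and suffix maxima. The first term in the display is a fixed rising function. The maximum of the other two is a falling function that is nondecreasing in $i$ at every point. Hence the crossing index never decreases, and one scan finds it for all $i$. Observation 1 then gives each $t_i$ in constant time. □

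### 4.2. A feasibility test

For integers $z$, define four *reach functions*

$$A^\pm(z)=\min_{1\le j\le n}\left\{x_j+\left\lfloor\frac{z-W_j^\pm}{c}\right\rfloor_+\right\},\qquad B^\pm(z)=\max_{1\le j\le n}\left\{x_j-\left\lfloor\frac{z-\overline W_j^\pm}{c}\right\rfloor_+\right\}.$$

For an integer $m$, let

$$A_m(a)=\min\{A^-(mc),A^+(mc+a)\},\qquad B_m(b)=\max\{B^-(mc),B^+(mc+b)\}.$$

**Lemma 4.** *Let $m$ be an integer and let $0\le\theta\le1$. Then $C(a,b)\le m+\theta$ if and only if*

$$\max\{B_m(b)-\theta,\ B_{m+1}(b)\}\le\min\{A_m(a)+\theta,\ A_{m+1}(a)\}.\tag{3}$$

**Proof.** Let $t=m+\theta$ and $h_j=\lceil W_j(s[a,0])/c\rceil$. The inequality $T_L(y,s[a,0])\le t$ says that, for every $j$, either $y\le x_j$ or $y\le x_j+t-h_j$. It is therefore equivalent to

$$y\le\min_j\{x_j+(t-h_j)_+\}.\tag{4}$$

By (1),

$$m-h_j=\min\{\lfloor (mc-W_j^-)/c\rfloor,\ \lfloor (mc+a-W_j^+)/c\rfloor\}.$$

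Hence $\min_j\{x_j+(m-h_j)_+\}=A_m(a)$, and likewise for $m+1$. Checking the cases $h_j\le m$ and $h_j\ge m+1$ gives

$$(t-h_j)_+=\min\{(m-h_j)_++\theta,\ (m+1-h_j)_+\}.$$

So the right side of (4) equals the right side of (3).

Symmetrically, $T_R(y,s[0,b])\le t$ holds if and only if $y$ is at least the left side of (3). The right side of (3) is at least $x_1$, and the left side is at most $x_n$. Thus some $y\in P$ meets both conditions exactly when (3) holds. □

### 4.3. A data structure for the reach functions

For an integer $q$, *window* $q$ is the set $\{qc,qc+1,\dots,qc+c-1\}$. We describe the structure for $A^+$. The one for $A^-$ uses $W_j^-$ instead. Those for $B^\pm$ are obtained by reflecting the path, which does not change $\nu$.

Write $W_j^+=q_jc+u_j$ with $0\le u_j<c$. The sequence $q_j$ is nondecreasing. Let $J(q)$ be the number of indices $j$ with $q_j<q$.

**Lemma 5.** *On any window, $A^+$ is a step function with at most $\kappa+1$ steps. In $O(n\kappa)$ time and $O(n)$ space we can build a data structure that, given $q$ and $J(q)$, lists the steps on window $q$ in order in $O(\kappa)$ time.*

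**Proof.** Let $J=J(q)$ and $0\le u<c$. Let $[u<u_j]$ be 1 if $u<u_j$, and 0 otherwise. Then

$$\lfloor (qc+u-W_j^+)/c\rfloor=q-q_j-[u<u_j].$$

This is nonnegative for $j\le J$ and nonpositive for $j>J$. Therefore

$$A^+(qc+u)=\min\{x_{J+1},\ q+S_J(u)\},\qquad S_J(u)=\min_{j\le J}\{x_j-q_j-[u<u_j]\},\tag{5}$$

where $x_{n+1}=\infty$ and $S_0=\infty$.

For $J\ge1$, the function $S_J$ is nondecreasing in $u$. Its values lie in $[\sigma-1,\sigma]$, where $\sigma=\min_{j\le J}(x_j-q_j)$, and each value is congruent to some $x_j$ modulo 1. So it takes at most $\nu+1$ values. It also takes at most $c$ values, since its domain has $c$ elements. This proves the bound on the number of steps.

To build the structure, we first find $\kappa$. We scan the coordinates, keep a list of the distinct fractional parts seen, and stop early if the list reaches size $c$. This takes $O(n\kappa)$ time.

Next we compute $S_1,\dots,S_n$ in turn, each as a list of maximal steps. Since $S_J$ is the minimum of $S_{J-1}$ and a function with at most two steps, each takes $O(\kappa)$ time. We keep $S_J$ only when $J$ is a multiple of $\kappa$. We also cut $1,\dots,n$ into consecutive blocks of $\kappa$ indices, the last possibly shorter, and store each block sorted by $u_j$. The total time is $O(n\kappa)$ and the space is $O(n)$.

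For a query, let $J_0=\kappa\lfloor J/\kappa\rfloor$. The indices $J_0<j\le J$ belong to one block, so we can list them in order of $u_j$ in $O(\kappa)$ time. Their contribution to $S_J(u)$ is the smaller of two minima: that of $x_j-q_j$ over those with $u_j\le u$, and that of $x_j-q_j-1$ over those with $u_j>u$. Prefix and suffix minima over the list give this step function. We merge it with the stored $S_{J_0}$ and apply (5). □

### 4.4. The algorithm

**Lemma 6.** *The values $\mu_1,\dots,\mu_n$ can be computed in $O(n\kappa)$ time and $O(n)$ space.*

**Proof.** Fix $i$. By Lemma 3, $\mu_i\in[\lfloor t_i\rfloor-1,\lfloor t_i\rfloor+2]$. By Lemma 4, $\mu_i$ is therefore the least number $m+\theta$, with $|m-\lfloor t_i\rfloor|\le1$ and $\theta\in[0,1]$, for which (3) holds for some $a\in\{0,\dots,\delta_i\}$ and $b=b_i+\delta_i-a$.

Since $\delta_i<c$, these instances of (3) evaluate $A^-$, $A^+$ and $B^-$ only on windows $q$ with $|q-\lfloor t_i\rfloor|\le3$. They evaluate $B^+$ only on windows $q$ with $|q-\lfloor t_i+b_i/c\rfloor|\le3$. We retrieve these windows by Lemma 5.

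For each of the three values of $m$, the quantities $A_m(a)$, $A_{m+1}(a)$, $B_m(b)$ and $B_{m+1}(b)$ are then known step functions of $a$, with $O(\kappa)$ steps each. Merging their lists divides $\{0,\dots,\delta_i\}$ into $O(\kappa)$ intervals on which all four are constant. On each interval, (3) consists of four linear inequalities in $\theta$. We find their least solution in $[0,1]$, if there is one, in constant time. This gives $\mu_i$ in $O(\kappa)$ time and working space.

It remains to supply the numbers $J(q)$. We process $i=1,\dots,n$ in order and keep one pointer for each reach function and each of the seven window offsets. By Lemma 3, both $\lfloor t_i\rfloor$ and $\lfloor t_i+b_i/c\rfloor$ are monotone in $i$. Each pointer thus moves in one direction through a sorted list of $n$ numbers, at a total cost of $O(n)$. □

Algorithm 1 summarizes the method.

> **Algorithm 1.** Computing an optimal location
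>
> 1. Compute $\mathrm{OPT}(s^-)$ by Observation 1, and all $t_i$ by Lemma 3.
> 2. Build the four data structures of Lemma 5.
> 3. For $i=1,\dots,n$, compute $\mu_i$ by Lemma 6 and $\varphi_i$ by Lemma 2.
> 4. Repeat steps 1–3 on the reversed path to obtain all $\overline\varphi_i$.
> 5. Tabulate the rising and the falling function in (2), and minimize their maximum by Observation 1.

Steps 1 and 5 take $O(n)$ time. We have proved our main result.

**Theorem 1.** *For any uniform integer capacity $c\ge1$ and integer weight bounds, an optimal location $x^*$, the value $R_{max}(x^*)$ and the entire function $R_{max}$ can be computed deterministically in $O(n\cdot\min\{c,\nu\})$ time and $O(n)$ space. In particular, the time is*

- *$O(n)$ for every $c$, if all edge travel times are integers;*
- *$O(n)$ for arbitrary travel times, if $c$ is a constant;*
- *$O(n\cdot\min\{c,n\})$ in all cases.*

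## 5. A conditional lower bound

We now show why the factor $c$ appears when the travel times are arbitrary. In this section, running times ignore factors polynomial in the bit length of the numbers.

The $(\min,+)$-*convolution* of integer sequences $\alpha,\beta$ of length $N$ consists of the values $\min_{p+q=k}(\alpha_p+\beta_q)$ for $0\le k<N$. Cygan, Mucha, Węgrzycki, and Włodarczyk (2019) state the conjecture that it cannot be computed in *truly subquadratic* time, meaning $O(N^{2-\gamma})$ for some $\gamma>0$.

Call a triple $(\alpha,\beta,\omega)$ of integer sequences of length $N$ *valid* if $\alpha_p+\beta_q\le\omega_{p+q}$ whenever $p+q<N$. Cygan et al. (2019, Theorem 7 of the arXiv version) prove that a validity test with running time $g(N)$ gives an $O(g(\sqrt N)\,N\log N)$ time convolution algorithm. So a truly subquadratic test gives a truly subquadratic convolution algorithm.

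We will encode many validity tests in the single question of whether $x_n$ is an optimal location.

**Lemma 7.** *Suppose that $\rho=\lceil w_n^+/c\rceil-T(x_n,s^-)$ is nonnegative. If $R_{max}(x_n)\le\rho$, then $x_n$ is the unique optimal location. Otherwise $x_n$ is not optimal.*

**Proof.** Let $s$ agree with $s^-$ except that $w_n(s)=w_n^+$. Every $x<x_n$ satisfies

$$R_{max}(x)\ge f_R^n(x,s)-T(x_n,s)=x_n-x+\rho>\rho.$$

This proves the first claim.

For the second, let $x=x_n-\zeta$ lie inside the last edge, and let $s$ be any scenario. Then $T_L(x,s)=T(x_n,s)-\zeta$ and $T_R(x,s)=\zeta+\lceil w_n(s)/c\rceil$. We have $T(y,s)\ge\lceil w_n(s)/c\rceil$ for $y<x_n$, and $T(x_n,s)\ge T(x_n,s^-)$. Hence $T_R(x,s)-\mathrm{OPT}(s)\le\zeta+\rho$, and so

$$R_{max}(x)\le\max\{R_{max}(x_n)-\zeta,\ \rho+\zeta\}.$$

If $R_{max}(x_n)>\rho$, this is less than $R_{max}(x_n)$ for small $\zeta>0$. □

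**Lemma 8.** *Given $K$ triples of length $N\ge2$, we can construct in $O(NK)$ time an instance with $n=3NK+1$, $c=2N$ and rational coordinates that has the following property. If all the triples are valid, then $x_n$ is the unique optimal location. Otherwise $x_n$ is not optimal.*

**Proof.** Denote the triples by $(\alpha^g,\beta^g,\omega^g)$ for $0\le g<K$, and let

$$\Gamma=\max_g\ \max_{p+q<N}\ (\alpha_p^g+\beta_q^g-\omega_{p+q}^g).$$

All the triples are valid exactly when $\Gamma\le0$.

As in Cygan et al. (2019), we may assume that all sequences are nonnegative and strictly increasing. To achieve this, choose a large integer $H$, add $H(j+1)$ to $\alpha_j^g$ and $\beta_j^g$, and add $H(j+2)$ to $\omega_j^g$. This preserves $\Gamma$. Let $M$ be the largest entry, and put $\eta=1/(6K)$ and $\varepsilon=\eta/(4M)$.

*The path.* We name vertices by their coordinates. For $0\le g<K$ and $0\le j<N$, create

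$$X_j^g=3g\eta+2\varepsilon\alpha_j^g,\qquad Y_j^g=(3g+2)\eta-2\varepsilon\beta_j^g,\qquad Z_j^g=\tfrac12+2g+\varepsilon\omega_j^g.$$

From left to right, the path begins with the groups $X_0^g,\dots,X_{N-1}^g,Y_{N-1}^g,\dots,Y_0^g$ for $g=0,\dots,K-1$, all within $[0,\frac12)$. The groups $Z_0^g,\dots,Z_{N-1}^g$ follow. The last vertex $v_n$ has a coordinate $x_n\in[2K,2K+1)$. We fix $x_n$ and $w_n^+$ at the end of the proof. The weights are as follows.

| Vertex | Weight interval |
|---|---|
| $X_0^0$ | $[7Kc+2-N,\ 7Kc+1]$ |
| $Z_0^0$ | $[(5K-1)c+1,\ (5K+1)c+1]$ |
| $Z_0^g$, $g\ge1$ | $[N+1,\ N+1+2c]$ |
| $v_n$ | $[N,\ w_n^+]$ |
| all others | $[1,1]$ |

*The scenarios that matter.* By Lemma 1, $R_{max}(x_n)$ is the maximum of $f_L^i(x_n,s)-\mathrm{OPT}(s)$ over $i<n$ and integer scenarios $s$. Three restrictions leave this maximum unchanged.

1. We may assume $v_i=Z_k^g$ for some $g$ and $k$. Indeed, $Z_0^0$ has weight at least $c$ and is at distance less than 1 from every earlier vertex, so its term exceeds theirs.
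2. We may assume that all vertices after $v_i$ are at their lower bounds, since lowering them does not increase $\mathrm{OPT}(s)$.
3. We may assume $\lceil W_i(s)/c\rceil=\lceil W_i^+/c\rceil$. Otherwise, add $\min\{c,W_i^+-W_i(s)\}$ evacuees to $v_1,\dots,v_i$. This raises $f_L^i$ by 1 and $\mathrm{OPT}$ by at most 1, and can be repeated.

Summing the weights gives $W_i^+=(13K+3g+1)c+k+1$. Let $p$ be the shortfall of $X_0^0$ from its upper bound in $s$, and let $q$ be the total shortfall of $Z_0^0,\dots,Z_0^g$. Restriction 3 says exactly that $p+q\le k$. Every choice of $g$ and of integers $p,q\ge0$ with $p+q\le k<N$ is realized by some scenario. For such a scenario,

$$f_L^i(x_n,s)=x_n+13K+g+\tfrac32-\varepsilon\omega_k^g.\tag{6}$$

*The optimum of such a scenario.* The total weight from $Z_0^0$ onward is $(6K+2g+1)c-q$. Consequently, the prefix weight at $X_j^g$ and the suffix weight at $Y_j^g$ are

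$$(7K+g)c+j+1-p\qquad\text{and}\qquad(7K+g)c+j+1-q.$$

Let $y$ lie in the open edge $(X_{N-1}^g,Y_{N-1}^g)$. The terms of $T(y,s)$ are of three kinds.

- The vertices $X_j^g$ with $j\ge p$ and $Y_j^g$ with $j\ge q$ have ceiling $7K+g+1$.
- Every other vertex up to and including $Z_0^0$ has ceiling at most $7K+g$, and is at distance less than 1 from $y$.
- Every vertex beyond $Z_0^0$ has suffix weight at most $3Kc$, and is at distance less than $2K+1$ from $y$. Its term is less than $5K+1$.

Only the first kind can attain the maxima, so

$$T_L(y,s)=7K+g+1+y-X_p^g,\qquad T_R(y,s)=7K+g+1+Y_q^g-y.$$

These are equal at the midpoint of $X_p^g$ and $Y_q^g$. The midpoint is within $\eta/4$ of $(3g+1)\eta$, while the two ends of the edge are at least $\eta/2$ from that point. Hence the midpoint lies in the edge. As $T_L$ is rising and $T_R$ is falling, it minimizes $T(\cdot,s)$, and

$$\mathrm{OPT}(s)=7K+g+1+\eta-\varepsilon(\alpha_p^g+\beta_q^g).\tag{7}$$

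Subtract (7) from (6). Since $\omega^g$ is increasing, the best choice of $k$ is $p+q$. We obtain

$$R_{max}(x_n)=x_n+6K+\tfrac12-\eta+\varepsilon\Gamma.$$

*The last vertex.* The number $\lambda=T(x_n,s^-)-x_n$ is positive and does not depend on $x_n$ or $w_n^+$. Choose $x_n\in[2K,2K+1)$ so that $h=2x_n+\lambda+6K+\frac12-\eta$ is an integer, and set $w_n^+=ch$. The number $\rho$ of Lemma 7 is then $x_n+6K+\frac12-\eta>0$. Thus $R_{max}(x_n)=\rho+\varepsilon\Gamma$, and Lemma 7 gives the claimed property. All numbers in the instance have $O(\log(NKM))$ bits. □

**Theorem 2.** *Fix $0<\xi\le1$ and $\gamma>0$. Suppose that an optimal location can be found in $O((nc)^{1-\gamma})$ time for instances with rational coordinates and $c=\Theta(n^\xi)$. Then $(\min,+)$-convolution has a truly subquadratic algorithm. In particular, the same conclusion follows from an $O(n\kappa^{1-\gamma})$ time algorithm for all instances, with $0<\gamma<1$.*

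**Proof.** Consider a triple $(\alpha,\beta,\omega)$ of length $\Lambda$ with entries in $[-M_0,M_0]$. Choose an even number $N=\Theta(\Lambda^{2\xi/(1+\xi)})$, and cut $\alpha$ and $\beta$ into consecutive pieces of length $N/2$, the last possibly shorter.

For each pair of pieces, starting at indices $p_0$ and $q_0$, form a triple of length $N$. Its first two sequences are the pieces, padded at the end with $-3M_0$. Its third is $\omega_{p_0+q_0},\dots,\omega_{p_0+q_0+N-1}$, with $3M_0$ in place of missing entries. Padded entries violate no inequality. So the original triple is valid if and only if all $K=\lceil2\Lambda/N\rceil^2$ new triples are valid.

Lemma 8 gives an instance with $n=\Theta(\Lambda^{2/(1+\xi)})$, $c=\Theta(n^\xi)$ and $nc=\Theta(\Lambda^2)$. Building and solving it decides validity in $O(\Lambda^{2/(1+\xi)}+\Lambda^{2-2\gamma})$ time, which is truly subquadratic. The result of Cygan et al. (2019) now gives the first claim. For the second, take $\xi=1$ and use $\kappa\le c$. □

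## 6. Concluding remarks

We have solved the minmax regret 1-facility location problem on a path for indivisible evacuees and any uniform integer capacity, in $O(n\cdot\min\{c,\nu\})$ time and linear space. Rounding costs nothing asymptotically when the travel times are integers or the capacity is constant. With arbitrary travel times, one instance can encode $\Theta(n/c)$ convolution tests of length $\Theta(c)$.

Theorem 2 is a reduction, so it gives a lower bound only under the convolution conjecture. We have not shown the converse, that faster convolution would speed up the location problem. The example in Section 1.2 also shows that, for indivisible evacuees and $c>1$, methods for trees or for a general number of facilities cannot rely on extreme scenarios alone. We leave open whether the known bounds for those problems can be retained in this model.
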